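# Third-order coding rates for pure-state channels with few or no undetected errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilde, Renes, and Guha proved a one-shot coding theorem for classical-quantum channels with pure-state outputs and used it to obtain second-order rates for the pure-loss bosonic channel. We ask how far these results can be strengthened when the receiver may declare an erasure and must rarely, or never, output a wrong message. Fix the total failure probability $\varepsilon\in(0,1)$, and let $\delta$ bound the probability of an undetected error. We determine the maximum code size at blocklength $n$ to within a constant factor, uniformly in $\delta\in[0,1]$, in two settings: every finite alphabet of linearly independent pure states that are not all mutually orthogonal, and the pure-loss channel with coherent-state codewords that each obey an energy constraint. The first two terms of the expansion do not depend on $\delta$. The third-order term is $-\frac12\ln n$ for $\delta\le 1/n$ and rises to zero at $\delta=1/\sqrt n$. Achievability at $\delta=0$ comes from the restricted invertibility method of Marcus, Spielman, and Srivastava. Our main contribution is the matching converse. An example shows that this converse cannot be deduced from the spectral data of the ensemble alone.

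## 1 Introduction

The classical capacity of a channel with pure-state outputs was found by Hausladen *et al.* [1], and that of the pure-loss bosonic channel by Giovannetti *et al.* [2]. Attention later turned to finite blocklength. Tomamichel and Tan [3] obtained the second-order term for finite-dimensional classical-quantum (cq) channels. Wilde, Renes, and Guha [4] gave a one-shot theorem for pure states in a separable Hilbert space, and applied it to coherent-state communication, including binary phase shift keying (BPSK).

Recent work has refined this picture. The logarithmic term for finite cq channels, including pure-state channels, is treated in [5]. Mahmood, Wagner, and Wilde [6] determined the second-order term of phase-insensitive bosonic channels under mean and variance constraints on the photon number, both for arbitrary inputs and for coherent states.

These results treat all decoding failures alike. A failure that the receiver notices can be repaired by retransmission, however, while one that it does not notice corrupts the data. This distinction has long been studied for classical channels [7, 8]. For the binary symmetric and Gaussian channels, forbidding undetected errors makes communication impossible. Pure states behave differently, because linearly independent states can be discriminated unambiguously [9, 10]. Takeoka, Krovi, and Guha [11] showed that unambiguous decoding achieves the capacity of a pure-state channel.

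Let $M^*(n,\varepsilon,\delta)$ be the largest number of messages that can be sent in $n$ channel uses with failure probability at most $\varepsilon$ and undetected error probability at most $\delta$. The expansions in [3–6] concern $\delta=1$, and [11] gives the first-order term at $\delta=0$. They do not say how many messages must be given up, at a given blocklength, in order to make the receiver's answers trustworthy.

## 2 Summary of Results

All logarithms are natural. Write $H(\rho)=-\operatorname{Tr}\rho\ln\rho$ and $V(\rho)=\operatorname{Tr}\rho\,(\ln\rho+H(\rho))^2$, and let $\Phi$ be the standard normal distribution function. We consider two settings.

**(F) Finite alphabets.** The channel is $a\mapsto|\phi_a\rangle$, where $\phi_1,\dots,\phi_r$ are linearly independent unit vectors that are not all mutually orthogonal. Every constellation of $r\ge2$ distinct coherent states is of this kind. Let $\rho_*$ be the mixture of these states with the largest entropy, and put $C=H(\rho_*)$ and $V=V(\rho_*)$.

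**(B) The pure-loss bosonic channel.** The transmissivity is $\eta\in(0,1]$. Each codeword is an $n$-mode coherent state with mean photon number at most $nN_S$, where $N_S>0$. With $N=\eta N_S$, put
$$C=(N+1)\ln(N+1)-N\ln N,\qquad V=N\ln^2(1+1/N).$$

In both settings the receiver may perform any joint measurement.

**Theorem 1.** *In setting (F) or (B), fix $\varepsilon\in(0,1)$. For all sufficiently large $n$ and all $\delta\in[0,1]$,*
$$\ln M^*(n,\varepsilon,\delta)=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\ln\omega+O(1),\tag{2.1}$$
*where*
$$\omega=\begin{cases}1/\sqrt n, & 0\le\delta\le 1/n,\\ \delta\sqrt n, & 1/n\le\delta\le1/\sqrt n,\\ 1, & 1/\sqrt n\le \delta\le 1.\end{cases}$$
*The $O(1)$ term is bounded uniformly in $\delta$.*

Eliminating undetected errors therefore costs nothing at first or second order, and exactly $\frac12\ln n+O(1)$ nats in total. Up to a constant, the whole cost is paid between $\delta=1/\sqrt n$ and $\delta=1/n$.

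We claim no novelty for ordinary decoding, meaning $\delta\geq\varepsilon$, in setting (F); see [3, 5]. The coherent-state dispersion in (B) appears in [6]. It is smaller by a factor $N+1$ than the variance obtained from i.i.d. Gaussian codewords in [4]. To our knowledge, neither the second-order term at $\delta=0$ nor the dependence of the third-order term on $\delta$ was known.

The lower bound at $\delta=0$ uses the fact that unambiguous decoding is governed by the least eigenvalue of the Gram matrix of the code. Choosing the code is then the restricted invertibility problem of Bourgain and Tzafriri [12], and we apply its solution by Marcus, Spielman, and Srivastava [13, 14].

The upper bound needs a new argument. The pure-state bound of [4] depends only on the spectrum of the average state. Section 7.2 exhibits a channel that has the same average state as BPSK, and the same weights of its signals on the eigenspaces of that state, but pays no $\frac12\ln n$ penalty. Our converse instead uses the product form of the codewords, through an entrywise multiplication of the Gram matrix that moves a spectral cutoff. The idea of moving between levels by multiplying with a degree-one kernel is familiar from linear programming bounds for codes [15].

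Section 3 fixes notation. Sections 4 and 5 prove one-shot lower and upper bounds. Sections 6 and 7 deduce Theorem 1 in settings (F) and (B), and Section 8 lists open questions.

## 3 Preliminaries

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $X_+$ for the positive part of a Hermitian matrix, and $K\circ X$ for the entrywise product. If $K\ge0$, then $X\mapsto K\circ X$ preserves the positive semidefinite order. Spectral projectors are written as $\{Z<z\}$.

### 3.1 Codes with an erasure outcome

A code of size $M$ consists of output states $\psi_1,\dots,\psi_M$ of the channel and operators $\Lambda_m\ge0$ with $\sum_m\Lambda_m\le I$. The remaining outcome is an erasure. Put
$$s_m=\langle\psi_m|\Lambda_m|\psi_m\rangle,\qquad u=\sum_{m\ne m'}\langle\psi_m|\Lambda_{m'}|\psi_m\rangle .$$
The *failure probability* is $1-\frac1M\sum_m s_m$, and the *undetected error probability* is $u/M$. Let $\Psi$ be the operator with columns $\psi_m$, and let $G=\Psi^\dagger\Psi$ be the Gram matrix. The case $u=0$ of the next lemma is the standard criterion for unambiguous discrimination [10].

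**Lemma 2.**

*(a) For every code there is a Hermitian matrix $B$ with zero diagonal such that $G\ge\operatorname{diag}(s_m)+B$ and $\|B\|_2\le2\sqrt u$.*

*(b) If $G\ge sI$ with $s>0$, there is a measurement with $u=0$ and $s_m=s$ for every $m$.*

**Proof.** (a) Let $\mu_m=\Lambda_m\psi_m/\sqrt{s_m}$, or $\mu_m=0$ if $s_m=0$. By Cauchy–Schwarz, $|\mu_m\rangle\langle\mu_m|\le\Lambda_m$. Hence the matrix $A_{m'm}=\langle\mu_{m'}|\psi_m\rangle$ satisfies $A^\dagger A\le G$. It has the form $A=D^{1/2}+A_0$, where $D=\operatorname{diag}(s_m)$, the diagonal of $A_0$ is zero, and $\|A_0\|_2^2\le u$. Take $B=D^{1/2}A_0+A_0^\dagger D^{1/2}$.

(b) The operator $U=\sqrt s\,\Psi G^{-1}$ is a contraction, and $U^\dagger\Psi=\sqrt s\,I$. Take $\Lambda_m=|\mu_m\rangle\langle\mu_m|$, where the $\mu_m$ are its columns. ∎

### 3.2 Central-limit estimates

Let $Z$ be a sum of $n$ independent random variables with bounded third absolute central moments, and suppose that its variance is at least a constant times $n$. The Berry–Esseen theorem [16, Section XVI.5] gives, uniformly in $z$,
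$$\Pr[Z<z]=\Phi\Big(\frac{z-\mathbb EZ}{\sqrt{\operatorname{Var}Z}}\Big)+O(n^{-1/2}).\tag{3.1}$$
Every unit interval therefore has probability $O(n^{-1/2})$. Summing a geometric series, we get
$$\sup_z\ \mathbb E\,e^{-|Z-z|/2}=O(n^{-1/2}).\tag{3.2}$$

In particular, let $Z=-\ln\sigma^{\otimes n}$ be measured in the state $\sigma^{\otimes n}$. Here $\sigma$ is either a thermal state with positive mean photon number or a full-rank finite-dimensional state with $V(\sigma)>0$. Then (3.2) gives
$$\operatorname{rank}\{Z<z\}=\mathbb E[e^{Z};Z<z]=O(e^{z}/\sqrt n),\tag{3.3}$$
$$\operatorname{Tr}e^{-2Z}\{Z\ge z\}=\mathbb E[e^{-Z};Z\ge z]=O(e^{-z}/\sqrt n).\tag{3.4}$$

## 4 One-shot coding with few or no undetected errors

**Theorem 3.** *Let $x\mapsto|\phi_x\rangle$ be a pure-state channel with outputs in a separable Hilbert space. Let $X$ be a random input, let $\rho=\mathbb E|\phi_X\rangle\langle\phi_X|$, and let $\Pi$ be a projector that commutes with $\rho$. With the convention $0/0=0$, put*
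$$q=\operatorname{Tr}\rho\Pi,\qquad \tau=\operatorname{Tr}\rho^2\Pi,\qquad \tau'=\mathbb E\,\frac{\langle\phi_X|\rho\Pi|\phi_X\rangle}{\langle\phi_X|\Pi|\phi_X\rangle}.$$

*(a) If $\varepsilon\in(0,1)$ and $q-2\sqrt{M\tau}>1-\varepsilon$, there is a code of size $M$ with no undetected errors in which every message fails with probability at most $\varepsilon$.*

*(b) For every $M$ there is a code of size $M$ with undetected error probability at most $2M\tau'$ and failure probability at most $1-q+2M\tau'+M^{-1/2}$.*

**Proof.** (a) Let $v=\Pi\phi_X$. Then $q=\mathbb E\|v\|^2$ and $\tau=\mathbb E|\langle v|v'\rangle|^2$, where $v'$ is an independent copy of $v$. By the law of large numbers, the strict inequality in the hypothesis survives when the law of $X$ is replaced by the empirical law of a suitable large sample. We may thus assume that $v$ has finite support.

The restricted invertibility bound in Appendix A now gives inputs $x_1,\dots,x_M$ with $\Psi^\dagger\Pi\Psi\ge(1-\varepsilon)I$. Since $G\ge\Psi^\dagger\Pi\Psi$, Lemma 2(b) applies.

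(b) **Codebook and decoding.** Draw the $M$ inputs independently from the law of $X$. Put $G'=\Psi^\dagger\Pi\Psi$, take the polar decomposition $\Pi\Psi=U\sqrt{G'}$, and measure with the columns of $U$. This is the square-root measurement of [1], and $U^\dagger\Psi=\sqrt{G'}$.

**Error analysis.** Message $m$ is erased with probability $1-q_m$, where $q_m=G'_{mm}$. If $q_m>0$, it causes an undetected error with probability at most
$$\big\|(\sqrt{G'}-\sqrt{q_m})e_m\big\|^2\le\frac{\|(G'-q_m)e_m\|^2}{q_m}=\frac1{q_m}\sum_{m'\ne m}|\langle\psi_{m'}|\Pi|\psi_m\rangle|^2 .$$
Here we applied $|\sqrt y-\sqrt{q_m}|\le|y-q_m|/\sqrt{q_m}$ to the eigenvalues of $G'$. The right side has expectation $(M-1)\tau'$.

By Markov's inequality, the undetected error probability exceeds $2M\tau'$ with probability at most $1/2$. By Chebyshev's inequality, $\frac1M\sum_m q_m<q-M^{-1/2}$ with probability at most $1/4$. Some codebook avoids both events. ∎

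**Remark 4.** The one-shot theorem of [4] reads $\ln M^*\ge\underline H_s^{\varepsilon-\nu}(\rho)-\ln(4\varepsilon/\nu^2)$ for $0<\nu<\varepsilon$, where $\underline H_s$ is the spectral inf-entropy. Take $\gamma=\underline H_s^{\varepsilon-\nu}(\rho)$ and $\Pi=\{\rho\le e^{-\gamma}\}$, so that $q\ge1-\varepsilon+\nu$ and $\tau\le e^{-\gamma}$. Part (a) then allows every $M$ with $\ln M<\gamma-\ln(4/\nu^2)$. Thus, for any pure-state channel, that theorem holds with no undetected errors at the expense of $\ln(1/\varepsilon)$ and rounding.

## 5 One-shot converse bounds

In this section $e^{-Z}$ is any faithful density operator on the output space, and
$$R(z)=\operatorname{rank}\{Z<z\}.$$
Thus $R(z)\le e^z$, and $R(z)=0$ for $z\le0$. We write $\Pr_m$ for the law of $Z$ in the state $\psi_m$. The first bound is a dimension count that ignores the distinction between the two kinds of failure.

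**Lemma 5.** *For every code and every $z$,*
$$\sum_m s_m\le\sum_m\Pr\nolimits_m[Z\ge z]+2\sum_{j\ge0}\Big(R(z-j)\sum_m\Pr\nolimits_m[z-j-1\le Z<z-j]\Big)^{1/2}.$$
*The last term is at most $6\sqrt{Me^z}$.*

**Proof.** Let $P_j=\{z-j-1\le Z<z-j\}$ and $P=\sum_jP_j$. Since $(I-\Lambda_m)^2\le I-\Lambda_m$,
$$1-s_m\ge\|P(I-\Lambda_m)\psi_m\|^2\ge\|P\psi_m\|^2-2\sum_j\|P_j\Lambda_m\psi_m\|\,\|P_j\psi_m\|.$$
Sum over $m$ and apply Cauchy–Schwarz, using $\sum_m\|P_j\Lambda_m\psi_m\|^2\le\sum_m\operatorname{Tr}P_j\Lambda_m\le R(z-j)$. The last claim follows from $R(z-j)\le e^{z-j}$. ∎

To improve on this when $u$ is small, we cut off the Gram matrix softly. Let
$$f(y)=\min\{1,e^{y/2}\},\qquad F_z=f(Z-z),\qquad G_z=\Psi^\dagger F_z\Psi .$$

**Definition 6.** Let $c,\kappa>0$. The states $\psi_1,\dots,\psi_M$ have a *$(c,\kappa)$-shift* if there is an $M\times M$ matrix $K\ge0$, with diagonal entries in $[1-\kappa,1]$, such that for every $z$,
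$$K\circ G_{z-c}=\Psi^\dagger\bar F_z\Psi+\Psi^\dagger F_zE_z\tag{5.1}$$
for some operators $\bar F_z\le F_z$ and $E_z$ with $\|E_z\|_2\le\kappa\sqrt M$.

Multiplication by $K$ thus raises the cutoff by at least $c$, up to an error, and it almost fixes diagonal matrices. Our codewords will have shifts with $c$ constant and $\kappa=O(n^{-1/2})$.

**Theorem 7.** *If the codewords have a $(c,\kappa)$-shift, then for every measurement and every $z$,*
$$\sum_m s_m\le\operatorname{Tr}G_z+\sum_{j\ge0}\Big(4\sqrt{u\,R(z-jc)}+3\kappa M^{3/4}R(z-jc)^{1/4}\Big).$$

When $u=0$ and $R(z)$ is comparable to $M$, the correction is of order $\kappa M$. This is the regime in which Lemma 5 is too weak.

**Proof.** Let $T=\operatorname{diag}(s_m)+B\le G$ be as in Lemma 2(a). We track the amount by which $G_z$ fails to dominate $T$:
$$\Theta(z)=\operatorname{Tr}(T-G_z)_+ .$$
Clearly $\sum_m s_m=\operatorname{Tr}T\le\operatorname{Tr}G_z+\Theta(z)$.

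**The defect has low rank.** Let $P$ project onto the strictly positive eigenspace of $T-G_z$, and let $d=\operatorname{rank}P$. We have $T-G_z\le\Psi^\dagger(I-F_z)\Psi$, and $I-F_z$ has rank $R(z)$. Hence
$$d\le\min\{M,R(z)\}.$$
In particular, $\Theta(z)=0$ for $z\le0$.

**The defect grows slowly.** Write
$$\Theta(z)=\operatorname{Tr}P\big[K\circ(T-G_{z-c})\big]+\operatorname{Tr}P\big[T-K\circ T\big]+\operatorname{Tr}P\big[K\circ G_{z-c}-G_z\big].\tag{5.2}$$

Multiplication by $K$ preserves order and does not increase the trace of a positive matrix. So the first term is at most
$$\operatorname{Tr}\big[K\circ(T-G_{z-c})_+\big]\le\Theta(z-c).$$

In the second term, the diagonal entries of $T-K\circ T$ lie in $[0,\kappa]$. Its off-diagonal part has Hilbert–Schmidt norm at most $2\|B\|_2$, because $|K_{mm'}|\le1$. So this term is at most $\kappa d+4\sqrt{ud}$.

For the third term, $F_z^2\le F_z$ and the definition of $P$ give
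$$\|F_z\Psi P\|_2^2\le\operatorname{Tr}PG_z\le\operatorname{Tr}PT\le d+2\sqrt{ud}\le3\sqrt{Md},$$
where the last step uses $u,d\le M$. By (5.1) and Cauchy–Schwarz, the third term is at most
$$\big|\operatorname{Tr}P\Psi^\dagger F_zE_z\big|\le\|F_z\Psi P\|_2\,\|E_z\|_2\le\sqrt3\,\kappa M^{3/4}d^{1/4}.$$

Since $\kappa d\le\kappa M^{3/4}d^{1/4}$, equation (5.2) yields
$$\Theta(z)\le\Theta(z-c)+4\sqrt{uR(z)}+3\kappa M^{3/4}R(z)^{1/4}.$$
Iterating until the argument of $\Theta$ is negative proves the theorem. ∎

We will use the two bounds in the following combined form.

**Corollary 8.** *Let $\mathcal S$ be a set of messages in a code of size $M$ with undetected error probability at most $\delta$. Suppose that*

1. *$R(y)=O(e^y/\sqrt n)$ for all $y$;*
2. *estimate (3.2) holds under $\Pr_m$ for every $m\in\mathcal S$;*
3. *the codewords in $\mathcal S$ have a $(c,O(n^{-1/2}))$-shift.*

*If $\omega e^z\le\lambda M$ for some $\lambda\in(0,1]$, then*
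$$\sum_{m\in\mathcal S}s_m\le\sum_{m\in\mathcal S}\Big(\Pr\nolimits_m[Z\ge z]+O(n^{-1/2})\Big)+O\Big(\frac{\lambda^{1/4}M}{\sqrt n}\Big).$$
*The implied constants depend only on $c$ and on the constants in the hypotheses.*

**Proof.** For $y\ge0$ we have $R(z-y)=O\big(e^{-y}\lambda M/(\omega\sqrt n)\big)$.

If $\delta\ge n^{-1/2}$, then $\omega=1$, and we apply Lemma 5 to the subcode $\mathcal S$. By hypothesis 2, the $j$th term in its sum is $O(e^{-j/2}\lambda^{1/2}M/\sqrt n)$.

Otherwise we apply Theorem 7 to the subcode. By hypothesis 2,
$$\langle\psi_m|F_z|\psi_m\rangle\le\Pr\nolimits_m[Z\ge z]+O(n^{-1/2}).$$
The definition of $\omega$ gives $u\le\delta M\le\omega M/\sqrt n$ and $\omega\sqrt n\ge1$. Therefore
$$uR(z-jc)=O(e^{-jc}\lambda M^2/n),\qquad R(z-jc)=O(e^{-jc}\lambda M).$$
Summing over $j$ finishes the proof in both cases. ∎

## 6 Third-order coding rates for memoryless channels

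We now prove Theorem 1 in setting (F). Here and in Section 7, put
$$z_n=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon).$$
The letter $A$ denotes a large constant, and $n$ is taken large after $A$ has been chosen. The positive constants $c_1,c_2,\dots$ and all implied constants are independent of $A$ and $\delta$.

Take the output space to be the span of the $\phi_a$. Let $\tilde\phi_a$ be the dual basis, so that $\langle\tilde\phi_a|\phi_b\rangle$ is $1$ for $a=b$ and $0$ otherwise. For a distribution $p$, the state $\rho_p=\sum_ap_a|\phi_a\rangle\langle\phi_a|$ satisfies
$$\rho_p\tilde\phi_a=p_a\phi_a.\tag{6.1}$$
In particular, $p\mapsto\rho_p$ is injective.

Write $\rho_*=\rho_{p_*}$. The optimality conditions [17] say that the relative entropy $D(\phi_a\|\rho_*)$ is at most $C$, with equality on the support of $p_*$. So $\rho_*$ has full rank, and linear independence forces $p_*$ to have full support. Thus $-\ln\rho_*$ has mean $C$ in every state $\phi_a$. This has two consequences, the second by Pinsker's inequality:
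$$V=\sum_ap_{*,a}\operatorname{Var}_{\phi_a}(-\ln\rho_*),\qquad C-H(\rho_p)=D(\rho_p\|\rho_*)\ge c_1\|p-p_*\|^2.\tag{6.2}$$
Finally, $V>0$. Otherwise $\rho_*=I/r$, and (6.1) would make the states orthogonal.

### 6.1 Achievability

Apply Theorem 3 with input distribution $p_*^{\otimes n}$ and $\Pi=\{Z\ge z\}$, where $Z=-\ln\rho_*^{\otimes n}$ and $z=z_n-A$. We claim that
$$q\ge1-\varepsilon+\frac{c_2A-O(1)}{\sqrt n},\qquad \tau,\ \tau'=O(e^{-z}/\sqrt n).\tag{6.3}$$
The bounds on $q$ and $\tau$ follow from (3.1) and (3.4). By (3.1) and (6.2), every word $x$ whose type lies in a small fixed neighborhood of $p_*$ has $\|\Pi\phi_x\|^2\ge q/2$. The other words have exponentially small total probability, and $\rho\Pi\le e^{-z}\Pi$. So $\tau'\le2\tau/q+e^{-z}e^{-c_3n}$, which proves the claim.

Take $M=\lfloor b\,\omega e^z\rfloor$ for a small constant $b\in(0,1]$.

- If $\delta\le1/n$, then $\sqrt{M\tau}=O(n^{-1/2})$, and Theorem 3(a) applies for large $A$.
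- If $\delta>1/n$, then $2M\tau'\le\omega/\sqrt n=\min\{\delta,n^{-1/2}\}$ for small $b$. Theorem 3(b) then gives a suitable code for large $A$.

This proves the lower bound in (2.1).

### 6.2 Constructing the shift

Fix a small closed ball $\mathcal U$ about $p_*$ in the probability simplex. By (6.2) and continuity, we can choose it so that for all $p,t\in\mathcal U$ the eigenvalues of $\rho_p$ are bounded away from zero, $V(\rho_p)\ge V/2$, and
$$V_{t,p}:=\sum_at_a\operatorname{Var}_{\phi_a}(-\ln\rho_p)\in[V/2,2V].$$
The estimates of Section 3.2 then hold uniformly over $\mathcal U$.

**Lemma 9.** *There is a constant $c>0$ with the following property. Let $p\in\mathcal U$ and $Z=-\ln\rho_p^{\otimes n}$. Then any family of words whose types $t$ satisfy $\|t-p\|_\infty\le n^{-1/2}$ has a $(c,O(n^{-1/2}))$-shift, uniformly in $p$.*

**Proof.** Let $K_{mm'}$ be the fraction of positions at which words $m$ and $m'$ agree. This matrix is positive semidefinite with unit diagonal. Let $L_{a,i}$ be the operator $|\phi_a\rangle\langle\tilde\phi_a|$ acting at position $i$. It fixes a word whose $i$th letter is $a$ and annihilates every other word. Hence, for every operator $Q$,
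$$K\circ(\Psi^\dagger Q\Psi)=\Psi^\dagger\mathcal T(Q)\Psi,\qquad\mathcal T(Q)=\frac1n\sum_{i,a}L_{a,i}^\dagger QL_{a,i}.$$

Write $\sigma=\rho_p=\sum_je^{-\zeta_j}|j\rangle\langle j|$. Expanding position $i$ in this basis gives
$$\mathcal T(F_{z-c})=\sum_{j,k,l}w_{jkl}\,f(Z-z+c-\zeta_j+\zeta_l)\,J_{jk},\tag{6.4}$$
where
$$w_{jkl}=\sum_a\langle j|\tilde\phi_a\rangle\langle\tilde\phi_a|k\rangle\,|\langle l|\phi_a\rangle|^2,\qquad J_{jk}=\frac1n\sum_i\big(|j\rangle\langle k|\big)_i .$$

**The error term.** Applied to a product vector, centered operators at different positions produce orthogonal vectors. So a word $\psi_m$ of type $t$ satisfies $\|(J_{jk}-\langle k|\rho_t|j\rangle)\psi_m\|\le n^{-1/2}$. The assumption on $t$ then gives
$$\|(J_{jk}-\langle k|\sigma|j\rangle)\psi_m\|\le(r+1)/\sqrt n.$$
Since $\ln f$ is Lipschitz, each function of $Z$ in (6.4) equals $F_z$ times an operator of norm $O(1)$. Therefore
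$$\mathcal T(F_{z-c})\Psi=\bar F_z\Psi+F_zE_z,\qquad\|E_z\|_2=O(\sqrt{M/n}),$$
where
$$\bar F_z=\sum_{j,l}e^{-\zeta_j}w_{jjl}\,f(Z-z+c-\zeta_j+\zeta_l).$$

**The main term.** By (6.1), the numbers $e^{-\zeta_j}|\langle j|\tilde\phi_a\rangle|^2|\langle l|\phi_a\rangle|^2$ form a probability distribution on triples $(a,j,l)$. Let $Y=\zeta_j-\zeta_l$ under this distribution, so that $\bar F_z=\mathbb E f(Z-z+c-Y)$. Using (6.1) again,
$$\mathbb Ee^{-Y}=\sum_a\langle\tilde\phi_a|\sigma^2|\tilde\phi_a\rangle\,\langle\phi_a|\sigma^{-1}|\phi_a\rangle=\sum_ap_a^2\cdot\frac1{p_a}=1 .$$

The variable $Y$ is not constant. Indeed, $j$ and $l$ are independent given $a$, so a constant $Y$ would make every $\phi_a$ an eigenvector of $\sigma$. Then (6.1) would give $\tilde\phi_a\propto\phi_a$ for all $a$, and the states would be orthogonal.

The strict form of Jensen's inequality now gives $\mathbb Ee^{-Y/2}<1$. This expectation is continuous in $p$, so it is at most $e^{-c/2}$ throughout $\mathcal U$ for some $c>0$. For every real $y$ it follows that
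$$\mathbb Ef(y+c-Y)\le\min\{1,\ e^{(y+c)/2}\,\mathbb Ee^{-Y/2}\}\le f(y).$$
Hence $\bar F_z\le F_z$. ∎

### 6.3 Converse

Let $z=z_n+A$. Consider a code with $M\ge\omega e^z$ and undetected error probability at most $\delta$. We show that its failure probability exceeds $\varepsilon$ when $A$ is large. As in third-order converses for classical channels [18], we group types on a grid of spacing $n^{-1/2}$.

**Types in $\mathcal U$.** Group these messages according to $\xi=\lfloor\sqrt n(t-p_*)\rfloor\in\mathbb Z^r$. For each nonempty group choose one of its types $p$, and set
$$Z=-\ln\rho_p^{\otimes n},\qquad z_\xi=z-\|\xi\|.$$
For a word of type $t$ in the group, $D(\rho_t\|\rho_p)=O(\|t-p\|^2)=O(1/n)$. By (6.2), the mean of $Z$ is therefore
$$\mathbb EZ=nH(\rho_t)+nD(\rho_t\|\rho_p)\le nC-c_4\|\xi\|^2+O(1).$$
Its variance is $nV_{t,p}$, and $\sqrt{nV_{t,p}}=\sqrt{nV}+O(1+\|\xi\|)$. The term quadratic in $\xi$ absorbs the linear ones, so
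$$z_\xi-\mathbb EZ\ge\sqrt{nV_{t,p}}\,\Phi^{-1}(\varepsilon)+A-O(1).$$
By (3.1), uniformly in $\xi$,
$$\Pr\nolimits_m[Z\ge z_\xi]\le1-\varepsilon-\frac{c_5A-O(1)}{\sqrt n}.\tag{6.5}$$
Corollary 8 applies to the group at threshold $z_\xi$ with $\lambda=e^{-\|\xi\|}$, by (3.2), (3.3), and Lemma 9. Since $\sum_{\xi\in\mathbb Z^r}e^{-\|\xi\|/4}<\infty$, its final error terms sum to $O(M/\sqrt n)$ over all groups.

**Types outside $\mathcal U$.** By (6.2), each such type has $H(\rho_t)\le C-3c_6$. Use the reference state $\sigma=(1-\nu)\rho_t+\nu I/r$, where $1-\nu=e^{-c_6}$, and put $Z=-\ln\sigma^{\otimes n}$. In a word of type $t$, this observable has mean at most $n(C-2c_6)$ and variance $O(n)$.

Apply Lemma 5 to the subcode of type $t$ at threshold $n(C-c_6)$, and use Chebyshev's inequality. There are at most $(n+1)^r$ types, and $M\ge e^{nC-O(\sqrt n)}$. So the sum of $s_m$ over all these messages is at most
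$$O(M/n)+6(n+1)^r\sqrt{Me^{n(C-c_6)}}=O(M/n).$$

Adding the two contributions gives
$$\frac1M\sum_ms_m\le1-\varepsilon-\frac{c_5A-O(1)}{\sqrt n}.\tag{6.6}$$
For large $A$ this is less than $1-\varepsilon$, which completes the proof of Theorem 1 in setting (F). ∎

**Remark 10.** Together with Lemma 2, the proof shows that the largest set of words with $G\ge(1-\varepsilon)I$ has size within a constant factor of $e^{z_n}/\sqrt n$. Restricted invertibility, applied after a spectral projection, is thus optimal up to a constant factor on the tensor powers of every invertible, non-unitary matrix with unit columns.

## 7 Application to the Pure-Loss Bosonic Channel

### 7.1 Coherent states under an energy constraint

In setting (B), the received codewords are the coherent states $|\alpha\rangle$ with $\alpha\in\mathbb C^n$ and $\|\alpha\|^2\le nN$. Let $\hat N=\sum_i\hat a_i^\dagger\hat a_i$, let $\beta=\ln(1+1/N)$, and let $\theta$ be the thermal state with mean photon number $N$. We use
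$$Z=-\ln\theta^{\otimes n}=nC+\beta(\hat N-nN).$$
In the state $|\alpha\rangle$, the observable $\hat N$ is Poisson with mean $\|\alpha\|^2$, so it has the law of a sum of $n$ i.i.d. Poisson variables. When $\|\alpha\|^2=nN$, the observable $Z$ has mean $nC$ and variance $nV$.

**Achievability.** Draw $\alpha$ uniformly from the sphere $\|\alpha\|^2=nN$, a choice suggested in [4]. The average state $\rho$ is invariant under passive unitaries. It therefore acts on the $k$-photon subspace as a scalar, namely
$$\lambda_k=e^{-nN}(nN)^k\frac{(n-1)!}{(n+k-1)!}.$$
The corresponding eigenvalue of $\theta^{\otimes n}$ is $N^k/(N+1)^{n+k}$. When $k$ increases by one, the ratio of the first eigenvalue to the second is multiplied by $(n+nN)/(n+k)$. The ratio is thus largest within distance one of $k=nN$, where it is $\sqrt{N+1}+o(1)$ by Stirling's formula. Hence $\rho\le O(1)\,\theta^{\otimes n}$, and the two states commute.

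Take $\Pi=\{Z\ge z\}$ with $z=z_n-A$. Every codeword has $\|\Pi|\alpha\rangle\|^2=q$, so $\tau'=\tau/q$. Equations (3.1) and (3.4) now give (6.3), and the rest of Section 6.1 applies unchanged.

**Converse.** Again let $z=z_n+A$ and $M\ge\omega e^z$. First consider the messages with $nN-\sqrt n\le\|\alpha_m\|^2\le nN$, and let $\Psi$ have their states as columns. Put
$$K_{mm'}=\frac1{nN}\sum_i\overline{\alpha_{m,i}}\,\alpha_{m',i}.$$
This matrix is positive semidefinite, with diagonal entries in $[1-1/(N\sqrt n),1]$. We have $\hat a_i|\alpha\rangle=\alpha_i|\alpha\rangle$, and $\sum_i\hat a_i^\dagger h(\hat N)\hat a_i=h(\hat N-1)\hat N$ for every bounded function $h$. Therefore
$$K\circ G_{z'-\beta}=\Psi^\dagger F_{z'}\frac{\hat N}{nN}\Psi=G_{z'}+\Psi^\dagger F_{z'}\Big(\frac{\hat N}{nN}-1\Big)\Psi$$
for every $z'$. Moreover,
$$\Big\|\Big(\frac{\hat N}{nN}-1\Big)|\alpha_m\rangle\Big\|^2=\frac{\|\alpha_m\|^2+(nN-\|\alpha_m\|^2)^2}{(nN)^2}=O(1/n).$$
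These codewords thus have a $(\beta,O(n^{-1/2}))$-shift, and Corollary 8 applies with $\lambda=1$. Upper tails of the Poisson distribution increase with the mean. So (3.1), applied at mean $nN$, bounds $\Pr_m[Z\ge z]$ by an expression of the form on the right of (6.5).

For the remaining messages, apply Lemma 5 at threshold $z-3\ln n$. Its last term is $O(M/n)$. By the same monotonicity, each of these messages has
$$\Pr\nolimits_m[Z\ge z-3\ln n]\le1-\Phi\big(\Phi^{-1}(\varepsilon)+N^{-1/2}\big)+o(1),$$
which is smaller than $1-\varepsilon$ by a constant. Adding the two contributions gives (6.6), and Theorem 1 is proved in setting (B). ∎

### 7.2 Comparison with other receivers and signal sets

Heterodyne detection cannot operate at $\delta=0$, since every outcome has positive density under every coherent-state codeword. For BPSK, discriminating each symbol unambiguously produces an erasure channel whose erasure probability is the overlap of the two states. At the overlap $0.7$ considered in [4], this gives $0.3$ bits per symbol. By Theorem 1, an unambiguous joint measurement attains the Holevo capacity of about $0.61$ bits, with the same dispersion as ordinary decoding.

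The next example shows that the $\frac12\ln n$ penalty is not determined by spectral data.

**Example 11.** For BPSK, write $\rho_*^{\otimes n}=\sum_i\lambda_i|i\rangle\langle i|$ in its product eigenbasis, with phases chosen so that every word has the form $\sum_i\pm\sqrt{\lambda_i}\,|i\rangle$. Enlarge the channel by allowing *every* pattern of signs. The average state is unchanged, and so is the distribution of each signal in this basis. Nevertheless, the enlarged channel has codes with no undetected errors, failure probability $\varepsilon$, and $\ln M\ge z_n-O(1)$.

**Proof.** Take $z$, $q$, and $\tau$ as in Section 6.1, and let $M=2^k\in(e^z/2,e^z]$. Given labels $h(i)\in\mathbb F_2^k$, define
$$\psi_m=\sum_i(-1)^{m\cdot h(i)}\sqrt{\lambda_i}\,|i\rangle,\qquad m\in\mathbb F_2^k .$$
The eigenvalues of $G$ are $M\sum_{i:h(i)=\ell}\lambda_i$ for $\ell\in\mathbb F_2^k$. By Lemma 2(b), it suffices to give each label a total weight of at least $(1-\varepsilon)/M$.

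Go through the eigenvalues $\lambda_i\le e^{-z}$ in decreasing order. Assign them to one label until its weight reaches the target, and then move to the next label. A completed label overshoots the target by at most its smallest element. That element is at most $\frac M{1-\varepsilon}\sum_{i:h(i)=\ell}\lambda_i^2$, so the total overshoot is at most $M\tau/(1-\varepsilon)=O(n^{-1/2})$.

For large $A$, estimate (6.3) gives $q\ge1-\varepsilon+M\tau/(1-\varepsilon)$, so all $M$ labels are completed. Label the remaining indices arbitrarily. ∎

## 8 Conclusion

The one-shot theorem of [4] can be strengthened to exclude undetected errors altogether. For finite alphabets of linearly independent states that are not all orthogonal, and for energy-constrained coherent-state codes, Theorem 1 gives the exact price of doing so. It also gives the whole trade-off with the undetected error probability, up to a constant factor in code size.

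Several questions remain. The converse uses linear independence to construct the shift, and we do not know whether (2.1) holds for linearly dependent alphabets with positive dispersion. For the bosonic channel we have treated only coherent-state codewords, whereas nonclassical inputs can have smaller dispersion [6]. We have not determined the constant term. Finally, Theorem 3 is an existence result, and it would be useful to attain it with structured codes and optical receivers.

## Appendix A. The restricted invertibility bound

The following statement and its proof are due in substance to Marcus, Spielman, and Srivastava [14]. We include the calculation in the form needed above.

*Let $v$ be a finitely supported random vector, and let the nonzero eigenvalues of $\mathbb E|v\rangle\langle v|$ be $\lambda_1,\lambda_2,\dots$. Put $q=\sum_i\lambda_i$ and $\tau=\sum_i\lambda_i^2>0$. Then the support of $v$ contains vectors $v_1,\dots,v_M$ whose Gram matrix is at least $(q-2\sqrt{M\tau})I$.*

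We use the interlacing theorem [13, Section 4], with the selection of the $j$th root as in [14]. It states that for independent, finitely supported random vectors $v_m\in\mathbb C^d$, the polynomial $\mathbb E\det(xI-\sum_m|v_m\rangle\langle v_m|)$ is real-rooted. Moreover, for each $j$, some outcome has its $j$th largest eigenvalue at least as large as the $j$th largest root.

Take $M$ independent copies of $v$, with $d\ge M$ and $j=M$. The nonzero eigenvalues of $\sum_m|v_m\rangle\langle v_m|$ are those of the Gram matrix $G$. By the Cauchy–Binet formula,
$$\mathbb E\det(xI-G)=\sum_k(-1)^k\frac{M!}{(M-k)!}\,e_k(\lambda)\,x^{M-k}=\prod_i\Big(1-\lambda_i\frac d{dx}\Big)x^M,\tag{A.1}$$
where $e_k$ is the $k$th elementary symmetric polynomial. It remains to bound the least root of (A.1).

For a polynomial $h$ with real roots $r_i$, let $\varphi_h(x)=\sum_i(r_i-x)^{-1}$. Fix $\alpha>0$, and call $b$ a *barrier* for $h$ if it lies below all the roots and $\varphi_h(b)\le1/\alpha$. We claim that if $b$ is a barrier for $h$ and $\lambda>0$, then $b+s$ is a barrier for $h-\lambda h'$, where $s=\lambda\alpha/(\lambda+\alpha)$.

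Since $s<\alpha\le\min_ir_i-b$, the point $b+s$ lies below the roots of $h$. It therefore also lies below those of the real-rooted polynomial $h-\lambda h'=h(1+\lambda\varphi_h)$. Put
$$y_i=\frac1{r_i-b},\qquad w_i=\frac1{r_i-b-s},\qquad\Delta=\sum_i(w_i-y_i)=s\sum_iy_iw_i .$$
Cauchy–Schwarz and $s\sum_iy_i\le1$ give $\Delta^2\le s\sum_iy_iw_i^2=\sum_iw_i^2-\Delta/s$. Also, $1/\lambda+\varphi_h(b)\le1/s$. Hence
$$\varphi_{h-\lambda h'}(b+s)=\varphi_h(b)+\Delta-\frac{\sum_iw_i^2}{1/\lambda+\varphi_h(b)+\Delta}\le\varphi_h(b),$$
which proves the claim.

The point $-M\alpha$ is a barrier for $x^M$. So the least root of (A.1) is at least
$$-M\alpha+\sum_i\frac{\lambda_i\alpha}{\lambda_i+\alpha}\ge q-M\alpha-\frac\tau\alpha .$$
Taking $\alpha=\sqrt{\tau/M}$ completes the proof. ∎
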